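# Worst-Case Conditioning of the Real Subsystems in Block Multiplicative Methods for Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block multiplicative (BM) methods of Liao and Zhang reduce a system $Au=c$, where $A=W+\mathrm iT$, to solves with the real part of a rotation $e^{-\mathrm i\theta}A$. We determine how much conditioning this reduction can lose when $\theta$ is chosen optimally. Over complex matrices of order $n$ and condition number at most $\kappa$, we find the exact maximum of $\min_\theta\|(\operatorname{Re}e^{-\mathrm i\theta}A)^{-1}\|/\|A^{-1}\|$. For fixed $\kappa>1$ it has order $\kappa^{n/2}$. Sparse complex symmetric matrices attain it for odd $n$, and come within a factor $\sqrt2$ for even $n$. Under the BM convergence condition $\rho(W^{-1}T)\le r<1$, with $\kappa>1$ and $r$ fixed, the worst case has order $\gamma^n$, where $\gamma>1$ is an explicit quotient of theta functions. Thus even when the BM convergence factor is zero, the inner matrix and the preconditioned matrix can be exponentially ill-conditioned for every choice of the parameters.

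**AMS subject classifications:** 15A12, 15A22, 65F08, 65F10

**Key words:** Complex symmetric linear system, block multiplicative preconditioner, matrix pencil, condition number, sharp bound.

## 1. Introduction

Let
$$Au=c,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\qquad n\ge2, \tag{1.1}$$
be a nonsingular system with $W$ and $T$ real. The case of symmetric $W$ and $T$ occurs in wave propagation and structural dynamics, where one often prefers to work in real arithmetic [1, 3]. Multiplying (1.1) by $e^{-\mathrm i\theta}$ changes neither its solution nor its conditioning, but replaces $W$ and $T$ by
$$W_\theta=\cos\theta\,W+\sin\theta\,T,\qquad T_\theta=\cos\theta\,T-\sin\theta\,W .$$

Many methods rest on solves with such a combination. For semidefinite $W$ and $T$ they include the method of Axelsson and Kucherov [1], the PMHSS iteration [2] and the PGSOR iteration [8]. Indefinite problems are treated, for example, in Refs. [9, 11]. Liao and Zhang [10] allow arbitrary symmetric $W$ and $T$, one of them nonsingular. They take $\theta=0$ when $W$ dominates (BM), $\theta=\pi/2$ when $T$ dominates (VBM), and an adjustable parameter $\omega=\cot\theta$ when neither is known to dominate (PBM). Their analysis concerns eigenvalues, and it leaves open whether some rotation always gives a usable inner matrix.

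The closest earlier work on this question is that of Dai, Lim and Ye [5]. They make the real part invertible by a random scalar multiplication, and they construct ill-conditioned complex matrices with well-conditioned parts. Our question concerns the opposite direction, and is related to resolvent estimates. Davies and Simon [6], Szehr [14] and Szehr and Zarouf [15] give sharp estimates for the resolvent of a contraction at a prescribed point. Here both a matrix and its inverse are bounded, and the point is optimised over a circle. We know of no earlier sharp bound for this problem.

All matrix norms below are spectral norms. We measure the loss at the best rotation by
$$\Lambda(A):=\min_{\theta\in\mathbb R}\frac{\|W_\theta^{-1}\|}{\|A^{-1}\|}=\frac{\sigma_{\min}(A)}{\max_\theta\sigma_{\min}(W_\theta)} . \tag{1.2}$$
This is finite, because $\det W_\theta$ is a trigonometric polynomial in which $e^{-\mathrm in\theta}$ has coefficient $2^{-n}\det A$.

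Our first result gives the exact maximum $\Lambda_n(\kappa)$ of $\Lambda(A)$ over all complex matrices with $\operatorname{cond}(A)\le\kappa$. For odd $n$ it is attained by symmetric $W$ and $T$ with at most two nonzero entries per row, and for fixed $\kappa>1$ it equals
$$\frac{\kappa^2+1}{\kappa^2-1}\,\kappa^{(n-1)/2}+O(1).$$
For even $n$, symmetric matrices come within a factor $\sqrt2$ of the maximum.

Our second result adds the condition $\rho(W^{-1}T)\le r<1$, under which the BM iteration converges. For fixed $\kappa>1$ and $r$, the worst case over symmetric matrices is then $\gamma(\kappa,r)^n$, up to factors independent of $n$. The rate $\gamma$ is given in (4.2) and exceeds one even for $r=0$. The upper bound already holds at $\theta=0$, so in this class tuning the rotation improves the worst case by at most a factor independent of $n$.

Section 2 relates $\Lambda(A)$ to the BM methods. The exact worst case is found in Section 3, and the convergent case is treated in Section 4. Section 5 contains examples and Section 6 concluding remarks.

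## 2. The Block Multiplicative Preconditioner under Rotation

The real form of the rotated system and its BM preconditioner [10] are
$$\mathscr A_\theta=\begin{pmatrix}W_\theta&-T_\theta\\T_\theta&W_\theta\end{pmatrix},\qquad P_{\theta,\alpha}=\begin{pmatrix}W_\theta-\frac1\alpha T_\theta^2&-T_\theta\\ \frac1\alpha W_\theta T_\theta&W_\theta\end{pmatrix},\qquad\alpha>0 .$$
Suppose that $W_\theta$ is nonsingular, and put $S_\theta=W_\theta^{-1}T_\theta$. Multiplication by $P_{\theta,\alpha}$ verifies that
$$P_{\theta,\alpha}^{-1}\mathscr A_\theta=\begin{pmatrix}I+S_\theta^2&0\\S_\theta-\frac1\alpha T_\theta(I+S_\theta^2)&I\end{pmatrix}. \tag{2.1}$$
The iteration matrix $\Gamma_{\theta,\alpha}=I-P_{\theta,\alpha}^{-1}\mathscr A_\theta$ therefore has spectral radius $\rho(S_\theta)^2$. The PBM method also divides $W_\theta$ and $T_\theta$ by $\sin\theta$, which only rescales $\alpha$ in (2.1). Hence the following theorem covers all three methods.

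**Theorem 2.1.** *Let $\operatorname{cond}(A)\le\kappa$ and $\Lambda=\Lambda(A)$.*

*(i) For every $\alpha>0$ and every $\theta$ with $W_\theta$ nonsingular,*
$$\operatorname{cond}(W_\theta)\ge\Lambda-1,\qquad \operatorname{cond}(P_{\theta,\alpha}^{-1}\mathscr A_\theta)\ge\frac\Lambda\kappa,\qquad\|\Gamma_{\theta,\alpha}\|\ge\frac\Lambda\kappa-1 .$$
*Conversely, $\operatorname{cond}(W_\theta)\le\kappa\Lambda$ for some $\theta$.*

*(ii) If $A$ is symmetric, there is a complex symmetric $\Delta$ with $\|\Delta\|\le2\sigma_{\min}(A)/\Lambda$ such that no choice of $\theta$ and $\alpha$ makes the iteration for $A+\Delta$ both defined and convergent.*

*Proof.* Scale $A$ so that $\sigma_{\min}(A)=1$. Then $\|W_\theta\|\le\kappa$, which gives the converse assertion in (i).

Since $T_\theta=W_{\theta+\pi/2}$, there is a unit vector $v$ with $\|T_\theta v\|\le1/\Lambda$. Thus $\|W_\theta\|\ge\|Av\|-\|T_\theta v\|\ge1-1/\Lambda$. Together with $\|W_\theta^{-1}\|\ge\Lambda$, this proves the first inequality.

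Next, $A_\theta:=e^{-\mathrm i\theta}A=W_\theta(I+\mathrm iS_\theta)$, so
$$W_\theta^{-1}=(I-\mathrm iS_\theta)\bar A_\theta^{-1}=A_\theta^{-1}W_\theta(I+S_\theta^2)\bar A_\theta^{-1}.$$
Hence $\|I+S_\theta^2\|\ge\Lambda/\kappa$. The matrix (2.1) contains this block and has the eigenvalue $1$. The other two inequalities follow.

For (ii), symmetric perturbations of norm at most $1/\Lambda$ make each of $W$ and $T$ singular. Let $v$ and $w$ be respective null vectors of the perturbed matrices. If the perturbed $W_\theta$ is nonsingular, then $\sin\theta\cos\theta\ne0$, and the perturbed $S_\theta$ satisfies $S_\theta v=(\cot\theta)v$ and $S_\theta w=-(\tan\theta)w$. Its spectral radius is therefore at least one. □

## 3. The Exact Worst Case of the Optimal Rotation

Fix $\kappa\ge1$. Let $K_p$ be the $p\times p$ lower triangular matrix with entries $\kappa^{j-l}$ for $j\ge l$. Thus $(K_p^{-1}w)_j=w_j-\kappa w_{j-1}$, where $w_0=0$. With the $p\times p$ matrices
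$$E_p=\operatorname{diag}(2^{-1/2},1,\dots,1),\qquad F_p=\operatorname{diag}(1,\dots,1,2^{-1/2}),$$
define $\Lambda_n=\Lambda_n(\kappa)$ by
$$\Lambda_{2p-1}:=2\|F_pK_pE_p\|,\qquad\Lambda_{2p}:=2\|K_pE_p\| . \tag{3.1}$$

**Lemma 3.1.** *The following relations hold.*

*(i) $\Lambda_{2p}=2\|F_pK_p\|$.*

*(ii) $\Lambda_{2p}\le\sqrt2\,\Lambda_{2p-1}$ and $2\|K_p\|\le\sqrt2\,\Lambda_{2p}$.*

*(iii) $\kappa^m\le\Lambda_n\le2(1+\kappa+\dots+\kappa^m)$, where $m=\lfloor(n-1)/2\rfloor$.*

*(iv) $2\|K_p\|\le\Lambda_{2p+1}$.*

*Proof.* Let $J$ reverse the order of the coordinates. Then $J(K_pE_p)^TJ=F_pK_p$, which gives (i). Part (ii) follows from $\|E_p^{-1}\|=\|F_p^{-1}\|=\sqrt2$. For (iii), use the bottom left entry for the lower bound, and split $K_p$ into its diagonals for the upper bound.

For (iv), put $\sigma=1/\|K_p\|$. The matrix $K_pJ$ is symmetric and entrywise nonnegative, so there is a nonzero $u\ge0$ with $K_pJu=u/\sigma$. On setting $u_0=0$ and $u_{p+1}=\kappa u_p$, we have
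$$u_j-\kappa u_{j-1}=\sigma u_{p+1-j},\qquad1\le j\le p+1 .$$
Let $w_j=u_j+u_{j-1}$ for $1\le j\le p+1$. Then
$$w_j-\kappa w_{j-1}=\sigma w_{p+2-j}\quad(2\le j\le p+1),\qquad 0\le2w_1=2\sigma u_p\le\sigma w_{p+1}.$$
Consequently
$$\|E_{p+1}^{-1}K_{p+1}^{-1}w\|^2=2w_1^2+\sigma^2\sum_{j=1}^pw_j^2\le\sigma^2\|F_{p+1}w\|^2,$$
so $\|F_{p+1}K_{p+1}E_{p+1}\|\ge1/\sigma$. □

The next lemma turns a linear dependence among approximate null vectors into a scalar recurrence.

**Lemma 3.2.** *Let the singular values of $A$ lie in $[1,\kappa]$. Let $N\ge2$ and $\theta_j=\theta_0+j\pi/N$ for $0\le j<N$. Suppose that $v_j\in\mathbb R^n$ are not all zero, and that $\|W_{\theta_j}v_j\|\le\delta\|v_j\|$ for each $j$.*

*(a) If $\sum_jv_j=0$, then $\delta\Lambda_N\ge1$ for even $N$, and $2\delta\|K_{(N-1)/2}\|\ge1$ for odd $N$.*

*(b) If $\sum_jT_{\theta_j}v_j=0$, then $\delta\Lambda_N\ge1$.*

*Proof.* By rotating $A$ we may assume $\theta_0=0$. For $k\in\mathbb Z$, put
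$$x_k=\sum_je^{\mathrm ik\theta_j}v_j,\qquad y_k=2\sum_je^{\mathrm ik\theta_j}W_{\theta_j}v_j .$$
Since $2W_\theta=e^{-\mathrm i\theta}A+e^{\mathrm i\theta}\bar A$, we have $y_k=Ax_{k-1}+\bar Ax_{k+1}$. Therefore
$$\|x_{k+1}\|\le\|\bar Ax_{k+1}\|\le\kappa\|x_{k-1}\|+\|y_k\| . \tag{3.2}$$

Both sequences have period $2N$, with $x_{-k}=\bar x_k$ and $y_{-k}=\bar y_k$. By Parseval's identity, the sum of $\|x_k\|^2$ over the $N$ residues of either parity equals $N\sum_j\|v_j\|^2>0$. The corresponding sum of $\|y_k\|^2$ is at most $4\delta^2N\sum_j\|v_j\|^2$. Let $\eta_0=\eta_N=1$ and $\eta_k=2$ for $0<k<N$. For either parity $\epsilon$ we obtain
$$\sum_{\substack{0\le k\le N\\k\not\equiv\epsilon}}\eta_k\|y_k\|^2\le4\delta^2\sum_{\substack{0\le k\le N\\k\equiv\epsilon}}\eta_k\|x_k\|^2, \tag{3.3}$$
and the sum on the right is positive.

In case (a) we have $x_0=0$. Let $p=\lfloor N/2\rfloor$, and define $\xi,\zeta\in\mathbb R^p$ by
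$$\xi_j=\sqrt{\eta_{2j}}\,\|x_{2j}\|,\qquad\zeta_j=\sqrt2\,\|y_{2j-1}\|.$$
From (3.2), $\|x_{2j}\|\le\sum_{l=1}^j\kappa^{j-l}\|y_{2l-1}\|$. Componentwise, this says $\xi\le F_pK_p\zeta$ for even $N$ and $\xi\le K_p\zeta$ for odd $N$. By (3.3), $\xi\neq0$ and $\|\zeta\|\le2\delta\|\xi\|$. The assertion follows from Lemma 3.1(i).

In case (b), the identity $2\mathrm iT_\theta=e^{-\mathrm i\theta}A-e^{\mathrm i\theta}\bar A$ gives $Ax_{-1}=\bar Ax_1$. Hence $y_0=2\bar Ax_1$ and $\|x_1\|\le\|y_0\|/2$. From (3.2),
$$\|x_{2j-1}\|\le\tfrac12\kappa^{j-1}\|y_0\|+\sum_{l=2}^j\kappa^{j-l}\|y_{2l-2}\| .$$
Now let $p=\lceil N/2\rceil$, $\xi_j=\sqrt{\eta_{2j-1}}\,\|x_{2j-1}\|$ and $\zeta_j=\sqrt{\eta_{2j-2}}\,\|y_{2j-2}\|$. Then $\xi\le K_pE_p\zeta$ for even $N$ and $\xi\le F_pK_pE_p\zeta$ for odd $N$. Again $\xi\ne0$ and $\|\zeta\|\le2\delta\|\xi\|$, so $\delta\Lambda_N\ge1$. □

With $n+1$ angles a dependence is automatic. The exact constant requires one with only $n$ angles, which we obtain from a change of sign.

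**Theorem 3.1.** *Every $A\in\mathbb C^{n\times n}$ with $\operatorname{cond}(A)\le\kappa$ satisfies $\Lambda(A)\le\Lambda_n(\kappa)$.*

*Proof.* Scale $A$ so that $\sigma_{\min}(A)=1$, and put $\delta=\max_\theta\sigma_{\min}(W_\theta)$. Let $V(\theta)\subset\mathbb R^n$ be the eigenspace of $W_\theta^TW_\theta$ for its smallest eigenvalue. By Lemmas 3.2 and 3.1(iv) with $N=n$, it suffices to find $\theta_0$ and vectors $v_j\in V(\theta_0+j\pi/n)$, not all zero, that satisfy (a) or (b).

If $\dim V(\theta_0)\ge2$ for some $\theta_0$, the dimensions of these $n$ spaces add up to more than $n$. Their sum is not direct, which gives (a).

Otherwise $V(\theta)$ is a line depending continuously on $\theta\in\mathbb R$, so it is spanned by a continuous unit vector $v(\theta)$. Since $W_{\theta+\pi}=-W_\theta$, we have $v(\theta+\pi)=\pm v(\theta)$, with a sign independent of $\theta$. The function $T_\theta v(\theta)$ satisfies the same relation with the opposite sign. One of these two functions, say $z$, therefore satisfies $z(\theta+\pi)=(-1)^nz(\theta)$. Define
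$$D(\theta)=\det\big[z(\theta),\,z(\theta+\pi/n),\,\dots,\,z(\theta+(n-1)\pi/n)\big].$$
A cyclic permutation of the columns gives
$$D(\theta+\pi/n)=(-1)^n(-1)^{n-1}D(\theta)=-D(\theta).$$
Hence $D(\theta_0)=0$ for some $\theta_0$. The resulting dependence gives (a) if $z=v$, and (b) if $z=T_\theta v$. □

For odd $n$, the extremal matrix below comes from a ring of alternating weights with one defect. This is the Su–Schrieffer–Heeger mechanism [13] for producing an exponentially localised null vector. Related weighted shifts are used as examples for the annulus in Ref. [16].

**Theorem 3.2.** *For every $n\ge2$ and $\kappa\ge1$, some $A\in\mathbb C^{n\times n}$ has $\operatorname{cond}(A)=\kappa$ and $\Lambda(A)=\Lambda_n(\kappa)$.*

*For odd $n$, the matrix may be taken symmetric with $W$ nonsingular, namely*
$$W=\tfrac12(Z+Z^T),\qquad T=\tfrac12(RZ-ZR), \tag{3.4}$$
*where $Ze_j=d_je_{j+1}$ and $Re_j=e_{-j}$ with indices modulo $n$, and*
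$$(d_0,\dots,d_{n-1})=(1,\kappa,1,\kappa,\dots,\kappa,1).$$
*For even $n$, some symmetric $A$ has $W$ nonsingular, $\operatorname{cond}(A)\le\kappa$ and $\Lambda(A)\ge\Lambda_n(\kappa)/\sqrt2$.*

*Proof.* Index columns by the odd residues modulo $2n$, and rows by the even residues. For odd $k$, put $a_k=\kappa$ if $0<k<n$ and $a_k=1$ if $n\le k<2n$. Define $(Zx)_k=a_{k-1}x_{k-1}$. Let $R$ and $R'$ be the permutation matrices of $k\mapsto-k$ on the odd and even residues, respectively. The matrices
$$U=(I+\mathrm iR)/\sqrt2,\qquad U'=(I+\mathrm iR')/\sqrt2$$
are unitary, so $A:=U'ZU^*$ has the singular values $1$ and $\kappa$. Since $\overline{U'}=-\mathrm iU'R'$ and $\overline{U^*}=\mathrm iRU^*$, we have $\bar A=U'R'ZRU^*$. Thus $2W_\theta Ux=U'y$, where
$$y_k=e^{-\mathrm i\theta}a_{k-1}x_{k-1}+e^{\mathrm i\theta}a_{-k-1}x_{k+1}.$$

Let $p=\lceil n/2\rceil$, and put $F=F_p$ for odd $n$ and $F=I$ for even $n$. By (3.1), there is a nonzero $w\in\mathbb R^p$ with
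$$\|E_p^{-1}K_p^{-1}w\|=(2/\Lambda_n)\|Fw\| .$$
Set $s_{2j-1}=s_{2n-2j+1}=w_j$ for $1\le j\le p$, and take $x_k=(\mathrm ie^{-\mathrm i\theta})^ks_k$ for odd $k$ with $0<k<2n$. For even $k$ with $0<k<2n$ we then have $|y_k|=|a_{k-1}s_{k-1}-a_{-k-1}s_{k+1}|$. It follows that
$$|y_{2j}|=|y_{2n-2j}|=|w_{j+1}-\kappa w_j|\qquad(1\le j<p),$$
and that $y_n=0$ if $n$ is even. Also $|y_0|\le2|w_1|$. Hence
$$\|y\|^2\le2\|E_p^{-1}K_p^{-1}w\|^2,\qquad\|x\|^2=2\|Fw\|^2 .$$
Therefore $\sigma_{\min}(W_\theta)\le1/\Lambda_n$ for every $\theta$, and Theorem 3.1 gives $\Lambda(A)=\Lambda_n$.

For odd $n$, identify both index sets with the residues modulo $n$. Then $R'=R$, and $Z$ becomes the stated cyclic shift. Its weights form a palindrome, so $RZR=Z^T$. Expanding $A=\frac12(I+\mathrm iR)Z(I-\mathrm iR)$ gives (3.4), and both $RZ$ and $ZR$ are symmetric. An odd cycle has no perfect matching, so $\det(Z+Z^T)=2\prod_jd_j\ne0$.

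For even $n\ge4$, take the direct sum of the example of order $n-1$ with the scalar $1$, and apply Lemma 3.1(ii). For $n=2$ we have $\Lambda_2=\sqrt2$, and $A=I$ suffices. □

A fixed list of rotations nearly achieves the optimal worst-case guarantee.

**Theorem 3.3.** *If $\operatorname{cond}(A)\le\kappa$, one of the $n+1$ angles $\theta_j=j\pi/(n+1)$, $0\le j\le n$, satisfies*
$$\|W_{\theta_j}^{-1}\|\le\sqrt2\,\Lambda_n(\kappa)\,\|A^{-1}\| .$$
*No list of $n$ prescribed angles gives a finite guarantee, even for symmetric $A$ with $\operatorname{cond}(A)=1$.*

*Proof.* Scale $A$ so that $\sigma_{\min}(A)=1$. For each $j$, choose a real right singular vector of $W_{\theta_j}$ for its smallest singular value. These $n+1$ vectors are linearly dependent, so Lemmas 3.2(a) and 3.1(ii) give the bound.

Given angles $\varphi_1,\dots,\varphi_n$, the matrix $A=\operatorname{diag}(\mathrm ie^{\mathrm i\varphi_j})$ makes every $W_{\varphi_j}$ singular. □

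**Remark 3.1.** For $\kappa>1$, the matrix $K_p$ differs from the rank-one matrix $(\kappa^{j-l})_{j,l=1}^p$ by a matrix of norm at most $1/(\kappa-1)$. For fixed $\kappa>1$, this gives
$$\Lambda_{2m+1}=\kappa^m\Big(1+2\sum_{j=1}^m\kappa^{-2j}\Big)+O(1)=\frac{\kappa^2+1}{\kappa^2-1}\,\kappa^m+O(1).$$

## 4. The Worst Case under the BM Convergence Condition

We now assume that $W$ is nonsingular and that $S=W^{-1}T$ satisfies $\rho(S)\le r$. Fix $\kappa>1$ and $0\le r<1$, and put
$$h=\tfrac12\log\kappa,\qquad q=\kappa^{-2},\qquad\beta=\arctan r\in[0,\pi/4).$$
Let $\Sigma$ be the strip $|\operatorname{Im}t|<h$, and define
$$b(t)=\frac{\vartheta_1(t,q)}{\vartheta_4(t,q)}=2q^{1/4}\sin t\prod_{j\ge1}\frac{1-2q^{2j}\cos2t+q^{4j}}{1-2q^{2j-1}\cos2t+q^{4j-2}} . \tag{4.1}$$
In Jacobi's notation, $b(t)=\sqrt k\,\operatorname{sn}(2\mathrm Kt/\pi,k)$ with nome $q$. We use the following classical properties [17, Chapters 21 and 22].

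- **(B1)** The function $b$ is odd, analytic for $|\operatorname{Im}t|<2h$, real on $\mathbb R$ and increasing on $[0,\pi/2]$. It satisfies $b(t+\pi)=-b(t)$. Its zeros in this strip are simple and form the set $\pi\mathbb Z$.
- **(B2)** We have $b(t+2\mathrm ih)=1/b(t)$. Hence $|b|=1$ on $\partial\Sigma$ and $|b|<1$ in $\Sigma$.
- **(B3)** We have $b(s+t)\,b(s-t)=\dfrac{b(s)^2-b(t)^2}{1-b(s)^2b(t)^2}$.

The growth rate in this section is
$$\gamma=\gamma(\kappa,r):=\frac1{b(\pi/2-\beta)}=\frac{\sqrt{\kappa(1+r^2)}}2\prod_{j\ge1}\frac{1+2q^{2j-1}\cos2\beta+q^{4j-2}}{1+2q^{2j}\cos2\beta+q^{4j}} . \tag{4.2}$$
By (B2), $\gamma>1$. Every factor of the product is at least one, so the case $r=0$ gives
$$b(\pi/2)\le2/\sqrt\kappa . \tag{4.3}$$

**Lemma 4.1** (Crouzeix and Greenbaum [4]). *If $\|M\|\le\kappa$ and $\|M^{-1}\|\le\kappa$, and $G$ is analytic near the annulus $\Omega=\{z:1/\kappa\le|z|\le\kappa\}$, then $\|G(M)\|\le(1+\sqrt2)\max_\Omega|G|$.*

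The upper bound adapts the Blaschke product argument used for the disc in Refs. [14, 15].

**Theorem 4.1.** *If $W$ is nonsingular, $\operatorname{cond}(A)\le\kappa$ and $\rho(S)\le r$, then*
$$\Lambda(A)\le\frac{\|W^{-1}\|}{\|A^{-1}\|}\le\frac{10\kappa}{\kappa-1}\,\gamma^{n+1}.$$

*Proof.* Since $\gamma$ is continuous in $\kappa$, we may assume $\operatorname{cond}(A)<\kappa$. The matrix
$$M=A^{-1}\bar A=(I+\mathrm iS)^{-1}(I-\mathrm iS)$$
satisfies $\|M^{\pm1}\|<\kappa$ and $W^{-1}=2(I+M)^{-1}A^{-1}$.

Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $S$, and put $t_j=\arctan\nu_j$, using the principal branch. The eigenvalues of $M$ are $e^{-2\mathrm it_j}$, so $t_j\in\Sigma$. Moreover,
$$|\operatorname{Re}t_j|=\tfrac12\arctan\frac{2|\operatorname{Re}\nu_j|}{1-|\nu_j|^2}\le\beta .$$
The nonreal $t_j$ occur in conjugate pairs. If $n$ is odd, append $t_{n+1}=0$.

To each real $t_j$ assign the factor $b(t-t_j)$. To each pair $x\pm\mathrm iy$ assign the factor
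$$\frac{b(t-x)^2+\tau}{1+\tau b(t-x)^2},\qquad\tau=-b(\mathrm iy)^2\in(0,1).$$
Each factor is analytic near $\bar\Sigma$, has modulus at most one on $\bar\Sigma$, and vanishes at its assigned points. At $t=\pi/2$, a factor of the first kind is at least $\gamma^{-1}$, and a factor of the second kind is at least $b(\pi/2-x)^2\ge\gamma^{-2}$.

The number of factors of the first kind is even, so the product of all factors is $\pi$-periodic. It therefore equals $\Phi(e^{-2\mathrm it})$, where $\Phi$ is analytic near $\Omega$, $|\Phi|\le1$ on $\Omega$, and $\Phi(-1)\ge\gamma^{-n-1}$. The characteristic polynomial of $M$ divides $\Phi$, so $\Phi(M)=0$. Consequently
$$(I+M)^{-1}=G(M),\qquad G(z)=\frac{1-\Phi(z)/\Phi(-1)}{1+z}.$$
On $\partial\Omega$, and hence on $\Omega$, we have $|G|\le2\gamma^{n+1}/(1-1/\kappa)$. Lemma 4.1 and $4(1+\sqrt2)<10$ complete the proof. □

To match this rate we must control the spectrum of $S$, the singular values of $A$ and the symmetry of $A$ together. We use Hardy spaces of an annulus [12]. The construction is suggested by model operators on the disc, which are extremal for resolvent bounds [14, 15] and are complex symmetric [7].

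**Theorem 4.2.** *Let $m=\lfloor(n-1)/2\rfloor$. There is a complex symmetric $A$ of order $n$ such that $W$ is nonsingular, $\operatorname{cond}(A)\le\kappa$, all eigenvalues of $S$ belong to $\{-r,0,r\}$, and*
$$\Lambda(A)\ge\frac12\gamma^{2m}-\frac2{\kappa-1}.$$

*Proof.* Suppose first that $n=2m+1$, and put
$$B(t)=b(t)\,\big(b(t+\beta)\,b(t-\beta)\big)^m .$$
Then $B(t+\pi)=-B(t)$ and $|B|=1$ on $\partial\Sigma$. Modulo $\pi$, the function $B$ has $n$ zeros in $\Sigma$, counted with multiplicity, and they lie in $\{-\beta,0,\beta\}$.

For real $s$, (B3) shows that $b(s+\beta)b(s-\beta)$ increases with $b(s)^2$. It therefore lies between its values $-b(\beta)^2$ at $s=0$ and $b(\pi/2-\beta)^2$ at $s=\pi/2$. Since $\beta<\pi/4$, (4.3) gives
$$|B(s)|\le2\kappa^{-1/2}\gamma^{-2m},\qquad s\in\mathbb R. \tag{4.4}$$

*Step 1: two dual spaces.* Let $L^2$ be the space of square integrable functions on the two segments $[0,\pi]\pm\mathrm ih$, with measure $|dt|/(2\pi)$. Write
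$$\oint=\int_{-\mathrm ih}^{\pi-\mathrm ih}-\int_{\mathrm ih}^{\pi+\mathrm ih}.$$
For a $\pi$-periodic function that is meromorphic near $\bar\Sigma$ and has no pole on $\partial\Sigma$, the integral $\frac1{2\pi\mathrm i}\oint$ is the sum of its residues in $\Sigma$ modulo $\pi$.

Let $H_+$ and $H_-$ be the closed spans in $L^2$ of the functions $e^{\mathrm ikt}$ with $k$ even and odd, respectively. These are the Hardy spaces of analytic functions in $\Sigma$ that satisfy $f(t+\pi)=\pm f(t)$ and have bounded quadratic means on horizontal segments. For $f\in L^2$,
$$\oint fg\,dt=0\ \text{ for all }g\in H_\pm\quad\Longleftrightarrow\quad f\in H_\pm . \tag{4.5}$$
To see this, expand $f$ on each segment in the functions $e^{\mathrm ikt}$ of the given parity. The left side of (4.5) says exactly that the two sequences of coefficients agree.

Since $|B|$ is bounded below near $\partial\Sigma$, the closed subspace $BH_\mp$ of $H_\pm$ consists of the functions that vanish at the zeros of $B$, with multiplicity. By Hermite interpolation, the Hilbert spaces
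$$X_\pm=H_\pm/BH_\mp$$
have dimension $n$, and every class contains a trigonometric polynomial. Denote the quotient norms by $\|\cdot\|_\pm$, and define
$$[f,g]=\frac1{2\pi\mathrm i}\oint\frac{fg}B\,dt,\qquad f\in H_-,\ g\in H_+ .$$
By (4.5), this depends only on the classes of $f$ and $g$. The form $\frac1{2\pi\mathrm i}\oint fg\,dt$ identifies $L^2$ isometrically with its dual. The norm of a functional on a subspace is its distance from the annihilator of that subspace. Hence (4.5) and $|B|=1$ on $\partial\Sigma$ give
$$\sup_{\|f\|_-\le1}|[f,g]|=\operatorname{dist}(g/B,H_-)=\operatorname{dist}(g,BH_-)=\|g\|_+ . \tag{4.6}$$

*Step 2: the matrix.* The map $f(t)\mapsto\overline{f(\bar t)}$ is an antilinear isometric involution that preserves $H_\pm$ and fixes $B$. It induces a conjugation on $X_-$. Thus $X_-$ has an orthonormal basis represented by trigonometric polynomials $\phi_1,\dots,\phi_n$ that are real on $\mathbb R$. Set
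$$W_{jl}=[\phi_j,\phi_l\cos t],\qquad T_{jl}=[\phi_j,\phi_l\sin t],\qquad A=W+\mathrm iT .$$
Both $W$ and $T$ are symmetric. They are real, since their entries are sums of residues at real points of functions that are real on $\mathbb R$.

For $x\in\mathbb C^n$ and $f=\sum_lx_l\phi_l$, we have $\|x\|=\|f\|_-$. From (4.6),
$$\|(\lambda W+\mu T)x\|=\|(\lambda\cos t+\mu\sin t)f\|_+,\qquad\lambda,\mu\in\mathbb C. \tag{4.7}$$
In particular, $\|Ax\|=\|e^{\mathrm it}f\|_+$. Multiplication by $e^{\mathrm it}$ and by $e^{-\mathrm it}$ induces mutually inverse maps between $X_-$ and $X_+$, each of norm at most $e^h=\sqrt\kappa$. Hence
$$\|A\|\le\sqrt\kappa,\qquad\|A^{-1}\|\le\sqrt\kappa . \tag{4.8}$$
Also by (4.7), $\lambda W+\mu T$ can be singular only if $\lambda\cos t+\mu\sin t$ vanishes at a zero of $B$. Therefore $W$ is nonsingular, and every eigenvalue of $S$ is $0$ or $\pm\tan\beta=\pm r$.

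*Step 3: an approximate null vector for each rotation.* Given $\theta$, put $s=\theta+\pi/2$ and
$$f(t)=\frac{B(t)\cos(t-s)-B(s)}{\sin(t-s)} .$$
The singularities at $s+\pi\mathbb Z$ are removable, and $f\in H_-$. Let $x$ be the coordinate vector of its class. Since
$$\cos(t-\theta)f(t)=B(s)-B(t)\cos(t-s)$$
and the constant $1$ has norm one in $L^2$, (4.7) gives $\|W_\theta x\|\le|B(s)|$. On the other hand,
$$[f,1]=\frac1{2\pi\mathrm i}\oint\cot(t-s)\,dt-\frac{B(s)}{2\pi\mathrm i}\oint\frac{dt}{B(t)\sin(t-s)} .$$
The first term equals one, and $|\sin(t-s)|\ge\sinh h$ on $\partial\Sigma$. Thus
$$\|x\|\ge|[f,1]|\ge1-\frac{|B(s)|}{\sinh h}.$$
Whenever $W_\theta$ is nonsingular, it follows that $B(s)\ne0$ and, by (4.4),
$$\|W_\theta^{-1}\|\ge\frac1{|B(s)|}-\frac1{\sinh h}\ge\sqrt\kappa\Big(\frac12\gamma^{2m}-\frac2{\kappa-1}\Big). \tag{4.9}$$
Together with (4.8), this proves the theorem for odd $n$.

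For $n=2m+2$, take the direct sum with the scalar $1$. This preserves (4.8) and the final lower bound in (4.9), and adds the eigenvalue $0$ to $S$. □

**Remark 4.1.** For $r=0$, the matrices $S$ and $\Gamma_{0,\alpha}$ in Theorem 4.2 are nilpotent, so the BM iteration terminates in exact arithmetic. Multiplying this example by $e^{\mathrm i\varphi}$ with $0<\varphi<\pi/4$ leaves $\Lambda(A)$ unchanged and makes $\tan\varphi$ the only eigenvalue of $S$. Thus the sector condition on the spectrum in Ref. [10, Theorem 4.1] does not prevent exponential growth, even when the sector is the positive real axis.

## 5. Examples

The values in this section come from the formulas above, not from floating-point runs of the iterations. Table 1 lists the factor by which the worst case grows per added unknown.

Table 1: Exponential growth rate of the worst-case $\Lambda(A)$ over symmetric $A$ with $\operatorname{cond}(A)\le\kappa$.

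| Restriction | Rate | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|---|
| none | $\sqrt\kappa$ | 1.414 | 2.000 | 3.162 | 10.000 |
| $\rho(S)\le1/2$ | $\gamma(\kappa,1/2)$ | 1.014 | 1.201 | 1.789 | 5.591 |
| $\rho(S)=0$ | $\gamma(\kappa,0)$ | 1.003 | 1.121 | 1.613 | 5.001 |

**Example 5.1.** Take $n=107$ and $\kappa=2$ in (3.4). All entries of $W$ and $T$ belong to $\{0,\pm\frac12,\pm1\}$, and $\operatorname{cond}(A)=2$. By Lemma 3.1(iii) and Theorem 2.1, every real combination of $W$ and $T$ is singular or has condition number at least $2^{53}-1$.

**Example 5.2.** Take $n=81$, $\kappa=10$ and $r=0$ in Theorem 4.2. The BM convergence factor is zero, but $\Lambda(A)>10^{16}$. Whenever it is defined, each BM, VBM or PBM preconditioned matrix has condition number above $10^{15}$, whereas the unpreconditioned matrix has condition number at most $10$. A symmetric perturbation of relative size below $2\cdot10^{-16}$ makes all three iterations undefined or nonconvergent for all parameter values.

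**Example 5.3.** No such growth occurs when $W$ and $T$ are symmetric positive semidefinite. For a real unit vector $v$,
$$\sigma_{\min}(A)^2\le\|Wv\|^2+\|Tv\|^2\le\|A\|\,v^T(W+T)v .$$
The choice $\theta=\pi/4$ therefore gives $\Lambda(A)\le\sqrt2\operatorname{cond}(A)$ in every dimension.

## 6. Concluding Remarks

We have found the exact worst-case loss of conditioning when a complex matrix is replaced by the real part of its best rotation, and the exact exponential rate of this loss under the BM convergence condition. For any fixed $\kappa>1$, no rule for choosing $\omega$ and $\alpha$ gives the BM methods a conditioning guarantee polynomial in $n$ over all complex symmetric systems with $\operatorname{cond}(A)\le\kappa$. This remains true if only systems with $\rho(W^{-1}T)=0$ are admitted.

For symmetric matrices of even order, the constant in Section 3 is determined only within a factor $\sqrt2$. The results concern Euclidean conditioning and sensitivity to perturbations. They do not bound iteration counts in exact arithmetic, and they do not cover inner matrices other than real combinations of $W$ and $T$.
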